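# Capped Renewable Subsidies with Small Adjustment Costs: A Sharp Long-Run Lower Bound and Conditions for Boom–Bust Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planner's problem in the Stackelberg mean field game of Campi and Wu, allowing every adapted subsidy that respects the cap. Demand is constant. The price function is time-independent, bounded, Lipschitz and non-increasing, and the interior of its range contains the break-even price of every admissible constant subsidy. We find an explicit number $\Gamma$ such that, for a small adjustment cost $c_a$, the optimal long-run average cost lies between $\Gamma-Cc_a^{1/2}$ and $\Gamma+Cc_a^{1/3}$. No convexity is assumed. The exponent $1/3$ is optimal when an associated static problem has two tied minimisers at a multiplier value inside an explicit band, and a further non-degeneracy condition gives the exact constant. At such a tie, every nearly optimal subsidy makes capacity swing between two separated ranges, with a frequency of order at least $c_a^{-1/6}$. If the smaller minimiser lies where the price is capped, Markov subsidies with a fixed Lipschitz constant stay bounded away from $\Gamma$. All these conditions hold in an example that uses the marginal price function of Campi and Wu with modified cost and decay parameters.

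## 1 Introduction

Installation subsidies are a standard tool for bringing renewable capacity into line with demand. Their reach is limited, because the payment is capped and producers anticipate that new capacity will depress prices. It is therefore natural to ask how much any such programme can achieve, and what the market looks like under a programme that comes close to this limit.

Campi and Wu [1], extending [2], pose the question as a Stackelberg mean field game (MFG) with common noise. The planner's problem is not convex, so they restrict it to Markov subsidies with a fixed Lipschitz constant. They prove existence in that class and study an extended HJB system numerically. The unrestricted problem is left unsolved. General Stackelberg problems can be recast as stochastic target problems [3], and subsidy design is studied for other investment models in [4, 5]. We know of no earlier evaluation of the unrestricted value in the model of [1].

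We determine this value in a stationary market, letting first the horizon tend to infinity and then the adjustment cost tend to zero. Our lower bound uses a multiplier for the cap, which turns out to be an Ornstein–Uhlenbeck process reflected at two barriers. Using a multiplier as a state variable is the method of Marcet and Marimon [6], and regulation between two barriers is familiar from limited-commitment contracts [7, 8]. Here the problem is not convex and the constraint involves the installation rate, so we prove that the bound is sharp by constructing subsidies.

The lack of convexity has a visible effect: the capacity preferred by the planner can jump as the multiplier moves. To compute the cost of following this jump, we combine the Modica–Mortola transition energy [9] with Dixit's cube-root law for hysteresis [10]. Small-cost lower bounds for tracking continuous targets appear in [11]. Our target is discontinuous, and the tracking policy must be an equilibrium response to a capped subsidy.

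Under Assumption 1 below, we obtain three results.

1. The optimal long-run cost lies in $[\Gamma-Cc_a^{1/2},\Gamma+Cc_a^{1/3}]$, with $\Gamma$ explicit (Theorem 6).
2. If there is a tie in the sense of Definition 1, the cost exceeds $\Gamma$ by at least $(\kappa-o(1))c_a^{1/3}$, with $\kappa>0$ explicit. This is exact for a single tie with non-degenerate minimisers (Theorems 7 and 9).
3. At a tie, all nearly optimal subsidies create boom–bust cycles. If the smaller tied capacity carries the maximal price, the restriction made in [1] has a cost that does not vanish as $c_a\to0$ (Corollaries 10 and 11).

Section 2 presents the model and the multiplier. Section 3 proves the general bounds. Section 4 treats ties and ends with an example.

## 2 Model

### 2.1 The Planner's Problem

We use the augmented filtration of the common noise $W^0$ and write $\mathbb E_t$ for conditional expectation. A *subsidy* is a progressively measurable process $v$ with $|v|\le S$. As in [1], the equilibrium mean capacity $\mu^X$, its marginal value $\mu^Y$ and the installation rate $\alpha$ satisfy
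$$d\mu^X_t=(-\delta\mu^X_t+\alpha_t)\,dt+\sigma^0dW^0_t,\qquad \mu_0^X=\xi_0,\qquad \alpha_t=\frac{\mu^Y_t-c_I+v_t}{2c_a},$$
$$\mu^Y_t=\mathbb E_t\int_t^Te^{-\delta(s-t)}\big(P(\mu^X_s)-c_p\big)\,ds .$$
Here $\delta,c_a,c_I,c_p,S>0$ and $\sigma^0\ne0$. For a weight $\lambda>0$, the planner's cost and value are
$$J_T(v)=\mathbb E\int_0^T\big(\lambda(\mu^X_t-D)^2+\alpha_tv_t\big)\,dt,\qquad V_T=\inf_vJ_T(v).$$
We study
$$V^-=\liminf_{T\to\infty}V_T/T,\qquad V^+=\limsup_{T\to\infty}V_T/T .$$
Put $\bar c=c_p+\delta c_I$. Without adjustment costs, the break-even price under a constant subsidy $v$ is $\bar c-\delta v$.

**Assumption 1.** Demand $D$ is constant. The price $P:\mathbb R\to[0,P_{cap}]$ is Lipschitz and non-increasing, and
$$\inf P<\bar c-\delta S,\qquad \bar c+\delta S<\sup P .$$

This assumption is in force throughout. Changing the sign of the noise if necessary, we write $\sigma W=\sigma^0W^0$ with $\sigma>0$. Set
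$$\varepsilon=\sqrt{2c_a}\in(0,1],\qquad Q=P-\bar c,\qquad X=\mu^X,\qquad Y=\mu^Y-c_I .$$
The equilibrium conditions become
$$dX_t=(-\delta X_t+\alpha_t)\,dt+\sigma dW_t,\qquad dY_t=(\delta Y_t-Q(X_t))\,dt+Z_tdW_t,\qquad v=\varepsilon^2\alpha-Y, \tag{1}$$
with $X_0=\xi_0$ and $Y_T=-c_I$. They have a unique solution for every square-integrable $v$. Indeed, they are the first-order conditions of the strictly convex, coercive functional
$$\alpha\mapsto\mathbb E\int_0^T\Big(c_a\alpha_t^2+(c_I-v_t)\alpha_t-\int_0^{X_t}(P(x)-c_p)\,dx\Big)dt .$$

Positive constants $c,C$ never depend on $\varepsilon$, $T$ or $v$. For every subsidy, $|Y|\le C$, $|\alpha|\le C\varepsilon^{-2}$ and $\|X_t\|_{L^2}\le C\varepsilon^{-2}$. We abbreviate
$$\langle f\rangle_T=\frac1T\,\mathbb E\int_0^Tf_t\,dt,\qquad \langle f\rangle=\limsup_{T\to\infty}\langle f\rangle_T .$$

### 2.2 The Reflected Multiplier

Define
$$\ell(x,r)=\lambda(x-D)^2+(r-x)Q(x),\qquad H(r)=\min_x\ell(x,r),\qquad G(x,r)=\ell(x,r)-H(r)\ge0 .$$
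The function $H$ is concave. Let $\Xi(r)$ be the smallest minimiser and put $\pi=Q\circ\Xi$, which is a supergradient of $H$.

If $x,x'$ are minimisers at $r<r'$, adding the two optimality inequalities gives $Q(x')\le Q(x)$. Minimisers with the same price coincide, since they minimise the same strictly convex function on a level interval of $Q$. Hence $x\le x'$. Thus $\Xi$ is non-decreasing, $\pi$ is non-increasing, and the minimiser is unique except at countably many $r$.

For a *band* $[a,b]$ with $a<b$, let $R$ be the reflected process
$$dR_t=-\delta R_t\,dt+\sigma dW_t+dL^-_t-dL^+_t ,$$
where $L^-$ and $L^+$ increase only at $a$ and $b$, respectively. Unless stated otherwise, $R_0=a$. Its invariant density is
$$\rho=g\Big/\!\int_a^bg,\qquad g(r)=e^{-\delta r^2/\sigma^2}.$$
We use the following standard facts. The constants are uniform over compact families of bands.

* **(R1)** Paths are monotone in the starting point, and continuous in the starting point and the barriers. Also $|R_t-R_s|\le C(t-s+\operatorname{osc}_{[s,t]}W)$. These follow from the properties of the Skorokhod map [12].
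* **(R2)** From any starting point, $R_t$ has a density bounded by $C(1+t^{-1/2})$, and its law tends to $\rho$ in total variation. The bound follows by unfolding $R$ to a diffusion with bounded drift and applying the Gaussian upper bound for its density.
* **(R3)** For bounded $\varphi$, $\langle\varphi(R)\rangle_T=\int\varphi\rho+O(1/T)$. Also $\mathbb EL^-_T=\frac{\sigma^2}2\rho(a)T+O(1)$, and likewise for $L^+$ at $b$.
* **(R4)** With $\Lambda=L^-+L^+$, we have $\mathbb E(\Lambda_{t+h}-\Lambda_t)^2\le Ch$ for $h\le1$.

Facts (R3) and (R4) follow from Itô's formula, applied respectively to solutions of the Poisson equation and to $(r-a)(b-r)$.

The quantity that will bound the planner's cost is
$$\Gamma=\sup_{a<b}\Gamma(a,b),\qquad \Gamma(a,b)=\int_a^bH\rho\,dr-\frac{\sigma^2S}{2}\big(\rho(a)+\rho(b)\big). \tag{2}$$

**Lemma 2.** *There is a closed square $\mathcal Q$ centred at $(S,S)$ with the following property. To each $(S_-,S_+)\in\mathcal Q$ one can assign a band $[a,b]$, continuously, so that*
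$$y(r)=\mathbb E\Big[\int_0^\infty e^{-\delta t}\pi(R_t)\,dt\,\Big|\,R_0=r\Big]$$
*satisfies $y(a)=S_-$ and $y(b)=-S_+$. The function $y$ is non-increasing and is not constant on any right neighbourhood of $a$. The band assigned to $(S,S)$, denoted $[r_-,r_+]$, attains the supremum in (2).*

*Proof.* (i) Put $f_-(r)=H(r)-\delta S_-r$ and $f_+(r)=H(r)+\delta S_+r$. Since $H\le\ell(x,\cdot)$ for every $x$, Assumption 1 shows that both concave functions tend to $-\infty$ at $\pm\infty$, provided $\mathcal Q$ is small. For $\gamma\le\gamma_0:=\min(\max f_-,\max f_+)$, let
$$a(\gamma)=\min\{f_-\ge\gamma\},\qquad b(\gamma)=\max\{f_+\ge\gamma\}.$$
These functions are continuous, and locally Lipschitz for $\gamma<\gamma_0$. As $f_+-f_-$ is increasing, $a\le b$, with strict inequality for $\gamma<\gamma_0$. Set
$$\Psi(\gamma)=\int_a^b(H-\gamma)g\,dr-\frac{\sigma^2}2\big(S_-g(a)+S_+g(b)\big).$$
The partial derivatives of this expression in $a$ and $b$ vanish, because $f_-(a)=f_+(b)=\gamma$. Hence $\Psi'=-\int_a^bg<0$ below $\gamma_0$, and $\Psi(-\infty)=+\infty$.

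If $\gamma_0=\max f_-$, then $H-\gamma_0\le\delta S_-r$, which gives $\Psi(\gamma_0)\le-\frac{\sigma^2}2(S_-+S_+)g(b)<0$. The other case is symmetric. So $\Psi$ has a unique zero $\gamma<\gamma_0$. By strict monotonicity, this zero and its band depend continuously on $(S_-,S_+)$.

(ii) On this band, solve
$$\tfrac{\sigma^2}2y'-\delta ry+H=\gamma,\qquad y(a)=S_- . \tag{3}$$
Multiplying by $g$, integrating and using $\Psi(\gamma)=0$ gives $y(b)=-S_+$. Then (3) gives $y'(a)=y'(b)=0$. Differentiating (3), we get $\frac{\sigma^2}2y''-\delta ry'-\delta y+\pi=0$ almost everywhere. Itô's formula now yields the stated representation, and (R1) yields monotonicity. If $y$ were constant near $a$, then $f_-=\gamma$ there, which is impossible since $\gamma<\max f_-$.

(iii) Let $S_\pm=S$, so that $\gamma=\Gamma(r_-,r_+)$. Extend $y$ by constants to $\mathbb R$. Then $|y|\le S$ and $\frac{\sigma^2}2y'-\delta ry+H\le\gamma$ everywhere. Multiplying by $g$ and integrating over any band $[a',b']$ gives $\Gamma(a',b')\le\gamma$. ∎

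## 3 The Long-Run Cost

### 3.1 The Lower Bound

We begin with an identity that separates the sources of loss.

**Lemma 3.** *Let $(X,Y,\alpha,v)$ satisfy (1) on $[0,T]$, with $X_0=\xi_0$, $|Y|\le C$ and $\alpha$ square integrable. No cap or terminal condition is required. For every band,*
$$\begin{aligned}\langle\lambda(X-D)^2+\alpha v\rangle_T={}&\Gamma(a,b)+\langle G(X,R)+\varepsilon^2\alpha^2\rangle_T\\&+\frac1T\mathbb E\int_0^T\big[(S-Y)\,dL^-+(S+Y)\,dL^+\big]+O\Big(\frac{1+\mathbb E|X_T|}T\Big).\end{aligned} \tag{4}$$

*Proof.* The noise cancels in $X-R$. Up to a martingale, the product rule therefore gives
$$d\big[(X-R)Y\big]=\big(\alpha Y-(X-R)Q(X)\big)dt-Y(dL^--dL^+).$$
Use this to eliminate $\alpha Y$ from $\alpha v=\varepsilon^2\alpha^2-\alpha Y$. Up to the stated error, the left side of (4) becomes
$$\langle\ell(X,R)+\varepsilon^2\alpha^2\rangle_T-\frac1T\mathbb E\int_0^TY(dL^--dL^+).$$
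Write $\ell=H+G$ and apply (R3). ∎

The cap bounds $\varepsilon^2\alpha-Y$, not $Y$, so the boundary terms in (4) may be negative. The next result controls them.

**Proposition 4.** *Let $R$ be reflected in $[r_-,r_+]$. For all $T\ge1$, all $\eta\in(0,1]$ and every subsidy,*
$$\frac{J_T(v)}T\ge\Gamma+\big\langle G(X,R)+(1-\eta)\varepsilon^2\alpha^2\big\rangle_T-\frac{C\varepsilon}\eta-\frac C{\varepsilon^2T}. \tag{5}$$

*Proof.* The drift of $Y$ is bounded, and $|Y|\le S+\varepsilon^2|\alpha|$. Averaging over the next $\varepsilon$ units of time gives, for $t\le T-\varepsilon$,
$$|Y_t|\le S+C\varepsilon+\varepsilon\,\mathbb E_t\int_t^{t+\varepsilon}|\alpha_s|\,ds .$$
Integrate against $d\Lambda$, using the optional version of the conditional expectation. The interval $[T-\varepsilon,T]$ contributes $O(1)$, so
$$\mathbb E\int_0^T(|Y|-S)\,d\Lambda\le C(1+\varepsilon T)+\mathbb E\int_0^T\varepsilon|\alpha_s|\big(\Lambda_s-\Lambda_{(s-\varepsilon)^+}\big)ds .$$
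By Young's inequality and (R4), the last term is at most $T\big(\eta\varepsilon^2\langle\alpha^2\rangle_T+C\varepsilon/\eta\big)$. Insert this in (4). ∎

### 3.2 Subsidies that Approach the Bound

We first design the capacity and then recover the subsidy. Take a band from Lemma 2 and an adapted, absolutely continuous process $\bar X$ with $|\bar X|\le C$ and $|\bar X'|\le C/\varepsilon$. For $\theta\in(0,\varepsilon]$, let $dU=-\theta^{-1}U\,dt+\sigma dW$ with $U_0=\xi_0-\bar X_0$. Set
$$X=\bar X+U,\qquad\alpha=\bar X'+\delta X-U/\theta,\qquad Y_t=\mathbb E_t\int_t^\infty e^{-\delta(s-t)}Q(X_s)\,ds. \tag{6}$$
These processes satisfy the two differential equations in (1).

**Lemma 5.** *Let $\nu\in[\varepsilon,1]$, $K>0$ and $S'=S-2K\nu$. Suppose that, almost surely and for all $t$,*
$$\begin{aligned}\varepsilon^2|\alpha_t|+|Y_t|&\le S'+K\nu(1+|U_t|),\\ |Y_t-S'|\,\mathbf 1_{\{R_t=a\}}+|Y_t+S'|\,\mathbf 1_{\{R_t=b\}}&\le K\nu(1+|U_t|).\end{aligned} \tag{7}$$
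*Then $V^+\le\Gamma+\langle G(X,R)+\varepsilon^2\alpha^2\rangle+C_K\nu$.*

*Proof.* (i) Put $u=\varepsilon^2\alpha-Y$. Integration by parts gives $\sup_{[j,j+1]}|U|\le|U_j|+2\sigma\operatorname{osc}_{[j,j+1]}W$. Together with (R4), this gives $\mathbb E\int_0^T(1+|U|)\,d\Lambda\le CT$. Since $\Gamma(a,b)\le\Gamma$, equations (4) and (7) yield
$$\langle\lambda(X-D)^2+\alpha u\rangle\le\Gamma+\langle G(X,R)+\varepsilon^2\alpha^2\rangle+C_K\nu .$$

(ii) It remains to impose the terminal condition and the cap. Let $Y^T$ solve the backward equation in (1) with this $X$ and $Y^T_T=-c_I$. Then $|Y^T_t-Y_t|\le Ce^{-\delta(T-t)}$, and $X$ is the equilibrium capacity for the uncapped payment $u^T=\varepsilon^2\alpha-Y^T$.

Let $v$ be the projection of $u^T$ onto $[-S,S]$, and write $\|f\|^2=\langle f^2\rangle_T$. By (7), $|u|\le S+K(|U|-1)^+$. The process $U$ is Gaussian, with variance at most $C\varepsilon$ and mean tending to zero. Hence
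$$\limsup_{T\to\infty}\|v-u^T\|\le C_Ke^{-c/\varepsilon}.$$

(iii) Let $(\tilde X,\tilde Y,\tilde\alpha)$ be the equilibrium for $v$. The product rule gives
$$\langle(\tilde\alpha-\alpha)(\tilde Y-Y^T)\rangle_T=\langle(\tilde X-X)(Q(\tilde X)-Q(X))\rangle_T\le0 .$$
It follows that $\delta\|\tilde X-X\|\le\|\tilde\alpha-\alpha\|\le\varepsilon^{-2}\|v-u^T\|$. Also $\|\tilde X\|+\|\tilde\alpha\|\le C\varepsilon^{-2}$. The long-run cost of $v$ therefore exceeds the cost in (i) by at most $C_K\varepsilon^{-4}e^{-c/\varepsilon}\le C_K\nu$. ∎

In both constructions below, the conditional estimates behind (7) come from the strong Markov property of $W$. They therefore hold at all stopping times, and so for all $t$ simultaneously.

**Theorem 6.** *Under Assumption 1, for all sufficiently small $c_a$,*
$$\Gamma-Cc_a^{1/2}\le V^-\le V^+\le\Gamma+Cc_a^{1/3}.$$

*Proof.* The lower bound is (5) with $\eta=1$.

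For the upper bound, put $\tau=\varepsilon^{2/3}$ and take the band assigned to $(S',S')$, where $S'$ is close to $S$. Define the sampled target $\zeta_t=\Xi(R_{j\tau})$ on $[j\tau,(j+1)\tau)$. Let $\bar X$ equal $\zeta$, except that each jump is replaced by a linear ramp on $[j\tau,j\tau+\varepsilon]$. Use (6) with $\theta=\tau^2$.

(i) Let $\varphi$ be monotone on the band. For $i\in\{0,1\}$, $s>0$, $h\le\tau$ and any starting point,
$$\mathbb E\big[|R_{s+h}-R_s|^i\,|\varphi(R_{s+h})-\varphi(R_s)|\big]\le C(1+s^{-1/2})\,\tau^{(1+i)/2}\operatorname{osc}\varphi. \tag{8}$$
Indeed, (R1) gives $|R_{s+h}-R_s|\le\Theta$, where $\Theta$ is independent of $R_s$ and $\mathbb E\Theta^2\le C\tau$. The increment of $\varphi$ is at most $\int\mathbf 1_{\{|R_s-r|\le\Theta\}}|d\varphi|(r)$, and (R2) gives (8).

(ii) By (8), the expected variation of $\zeta$ per unit time is at most $C\tau^{-1/2}$. Since $\varepsilon\tau^{-1/2}=\varepsilon^2/\theta=\sqrt\theta=\tau$, we obtain
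$$\langle|X-\zeta|+|X-\zeta|^2+\varepsilon^2\alpha^2\rangle\le C\tau .$$
Concavity of $H$ gives $G(\Xi(r'),r)\le|r-r'|\,|\pi(r)-\pi(r')|$, so $\langle G(\zeta,R)\rangle\le C\tau$ by (8). Moreover, $G(X,R)\le G(\zeta,R)+C(|X-\zeta|+|X-\zeta|^2)$. Hence $\langle G(X,R)+\varepsilon^2\alpha^2\rangle\le C\tau$.

(iii) Apply (8) conditionally at time $t$, bounding the first three ramps trivially. This gives
$$\mathbb E_t\int_t^\infty e^{-\delta(s-t)}|X_s-\zeta_s|\,ds\le C\tau(1+|U_t|).$$
Let $\psi(h)=\mathbb E[\pi(R_h)\mid R_0=a]$. By (R1) and the Markov property, $\psi$ is non-increasing and $\mathbb E_t\pi(R_{t+h})\le\psi(h)$, with equality if $R_t=a$. For $s\ge t+\tau$, we have $Q(\zeta_s)=\pi(R_{t+h})$ for some $h\in[s-t-\tau,s-t]$. Since $\int_0^\infty e^{-\delta h}\psi(h)\,dh=S'$, it follows that
$$Y_t\le S'+C\tau(1+|U_t|),$$
and that $Y_t\ge S'-C\tau(1+|U_t|)$ when $R_t=a$. The barrier $b$ is treated symmetrically.

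Finally, $\varepsilon^2|\alpha_t|\le C\tau(1+|U_t|)$. Thus the inequalities (7) hold with $\nu=\tau$ and a constant $K$ independent of $S'$. Choose $S'=S-2K\tau$ and apply Lemma 5. ∎

## 4 Boom–Bust Cycles

### 4.1 The Cost of a Tie

**Definition 1.** A *tie* is a point $r_*\in(r_-,r_+)$ at which $\ell(\cdot,r_*)$ has exactly two minimisers $x_-<x_+$.

At a tie, let $\rho_*$ be the value at $r_*$ of the invariant density on $[r_-,r_+]$. Put
$$G_*=G(\cdot,r_*),\qquad\Delta=P(x_-)-P(x_+)>0,\qquad I=\int_{x_-}^{x_+}\sqrt{G_*(x)}\,dx,$$
$$\kappa=\frac{\rho_*}2\big(18\,\sigma^4I^2\Delta\big)^{1/3}.$$
Write $z=r-r_*$. Since $H(r)\le\min_\pm\ell(x_\pm,r)$,
$$G(x,r)\ge G_*(x)+z\big(P(x)-P(x_-)\big)+\Delta z^+ . \tag{9}$$
In particular, monotonicity of $P$ gives
$$G(x,r)\ge G_*(x)\qquad\text{for all }x\in[x_-,x_+]\text{ and all }r. \tag{10}$$

For small $w>0$, define
$$f(z)=\frac\Delta{\sigma^2}\Big(\frac{z^3}3-w^2z\Big)\quad\text{for }|z|\le w,\qquad k=\frac{2\Delta w^3}{3\sigma^2},$$
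and extend $f$ by constants. Then $f\in C^{1,1}$, $|f|\le k$ and $f(\pm w)=\mp k$. With $z_t=R_t-r_*$ and $B=\{|z|\le w\}$, the process $f(z_t)$ has drift $(\Delta z_t+O(w^2))\mathbf 1_B$ and no boundary terms. By (R3),
$$\langle\mathbf 1_B\rangle\le Cw,\qquad\lim_{T\to\infty}\langle z^+\mathbf 1_B\rangle_T=\tfrac12\rho(r_*)w^2+O(w^3). \tag{11}$$

Let $m$ be an adapted, right-continuous $\{0,1\}$-valued process with locally finitely many jumps. Itô's formula for $m_tf(z_t)$ gives, as $T\to\infty$,
$$\Delta\langle zm\mathbf 1_B\rangle_T=-\frac1T\mathbb E\sum_{t\le T}f(z_t)(m_t-m_{t-})+O(w^3)+o(1). \tag{12}$$
In this subsection we choose $w$ so that $k=2\varepsilon I$. Then
$$w^3=3\sigma^2I\varepsilon/\Delta,\qquad\tfrac12\rho_*\Delta w^2=\kappa c_a^{1/3}. \tag{13}$$

**Theorem 7.** *Under Assumption 1, if there is a tie, then*
$$\liminf_{c_a\to0}\,c_a^{-1/3}(V^--\Gamma)\ge\kappa .$$

*Proof.* Fix $\eta\in(0,1)$ and put $\beta=(1-\eta)^3$. Choose a smooth non-decreasing $\chi$, equal to $0$ on $(-\infty,x_-]$ and to $1$ on $[x_+,\infty)$, with
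$$\chi'\le\frac{\sqrt{G_*}}{(1-\eta)I}.$$
Let $v$ be any subsidy.

(i) Apply Itô's formula to $\chi(X_t)f(z_t)$. The terms containing $X\chi'f$ and $\chi''f$ are $O(w^3)$, and the covariation term is $O(w^2)\mathbf 1_B$. Uniformly in $v$,
$$\big|\langle f(z)\chi'(X)\alpha+\Delta z\chi(X)\mathbf 1_B\rangle_T\big|\le C_\eta w^3+o(1). \tag{14}$$

(ii) Completing the square and using $|f|\le2\varepsilon I$,
$$(1-\eta)\varepsilon^2\alpha^2+\beta f\chi'\alpha\ge-\frac{\beta^2I^2(\chi')^2}{1-\eta}\ge-\beta G_*\mathbf 1_{[x_-,x_+]} .$$
Outside $B$, the right side is compensated by $G$, thanks to (10).

(iii) The bounded continuous function $P-P(x_-)+\Delta\chi$ vanishes at $x_\pm$, which are the only zeros of the coercive function $G_*$. Its absolute value is thus at most $\eta+C_\eta G_*$. On $B$, inequality (9) gives, for small $w$,
$$G\ge(1-C_\eta w)G_*+\Delta(z^+-z\chi)-\eta w\ge\beta G_*+\beta\Delta(z^+-z\chi)-\eta w ,$$
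where we used $z^+-z\chi\ge0$. Combining this with (ii), we have everywhere
$$G+(1-\eta)\varepsilon^2\alpha^2+\beta\big(f\chi'\alpha+\Delta z\chi\mathbf 1_B\big)\ge(\beta\Delta z^+-\eta w)\mathbf 1_B .$$

Average this inequality and use (5), (11) and (14). The result is
$$V^--\Gamma\ge\tfrac12\beta\rho_*\Delta w^2-C\eta w^2-C_\eta\varepsilon .$$
By (13), it suffices to let $c_a\to0$ and then $\eta\to0$. ∎

Theorem 7 needs no smoothness of the price. To match its constant, we add a non-degeneracy condition.

**Assumption 8.** For every $r\in[r_-,r_+]$ the minimiser of $\ell(\cdot,r)$ is unique, except for at most one tie. Near each of these minimisers, including the tied ones, $P$ is $C^2$ and $\partial_{xx}\ell(\cdot,r)>0$.

**Theorem 9.** *Under Assumptions 1 and 8, if there is a tie, then*
$$V^\pm=\Gamma+\kappa c_a^{1/3}+o(c_a^{1/3})\qquad\text{as }c_a\to0 .$$
*If there is no tie, then $V^\pm=\Gamma+O(c_a^{1/2})$.*

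*Proof.* Only the upper bounds remain to be proved. Suppose first that there is a tie, and put $d=x_+-x_-$. By compactness and the implicit function theorem, on a neighbourhood of $[r_-,r_+]$,
$$\Xi(r)=\Xi_c(r)+d\,\mathbf 1_{\{r>r_*\}},$$
where $\Xi_c$ is Lipschitz and non-decreasing. We shrink $\mathcal Q$ so that all its bands lie in this neighbourhood and contain $r_*$ in their interior. For $e\in\mathbb R$ and $m\in\{0,1\}$,
$$G(\Xi(r)+e,r)\le Ce^2,\qquad G(x_-+md+e,r)\le\Delta(z^+-zm)+C(e^2+z^2). \tag{15}$$
The first bound follows from Taylor's formula and quadratic growth. For the second, $\pi$ is Lipschitz on each side of $r_*$, so (9) is an equality up to $O(z^2)$; moreover $G_*(x_\pm+e)\le Ce^2$.

(i) *Construction.* Fix $\eta\in(0,1)$ and a band assigned to a point of $\mathcal Q$. Let $m_t$ be the relay that takes the value $1$ when $z_t\ge w$, takes the value $0$ when $z_t\le-w$, and otherwise keeps its last value. Let $n_t\in[0,d]$ start at $0$ and move towards $m_td$ at speed
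$$\varepsilon^{-1}\big(\sqrt{G_*(x_-+n_t)}+\eta\big),$$
stopping on arrival. An uninterrupted move takes at most $M\varepsilon$, where $M=1+d/\eta$. Use (6) with $\theta=\varepsilon$ and
$$\bar X_t=n_t+\frac1\varepsilon\int_{t-\varepsilon}^t\Xi_c(R_s)\,ds,$$
where $R_s=R_0$ for $s<0$. Then $\varepsilon^2|\alpha_t|\le C\varepsilon(1+|U_t|)$.

(ii) *Extreme values of $Y$.* Let $y_a$ be the value of $Y_0$ when $(R,m,n,U)$ starts from $(a,0,0,0)$. Let $y_b$ be its value from $(b,1,d,0)$.

Compare the system after time $t$ with copies restarted from these two states and driven by the same noise. The order of $R$, $m$ and $n$ is preserved, and hence so is the order of $\bar X$. The difference in $U$ is $e^{-(s-t)/\varepsilon}U_t$. As $Q$ is non-increasing and Lipschitz,
$$y_b-C\varepsilon|U_t|\le Y_t\le y_a+C\varepsilon|U_t| .$$
If $R_t=a$, then $R$ and $m$ agree with the lower copy from time $t$ on. The two processes $\bar X$ agree after $t+M\varepsilon$, unless $R$ reaches $r_*$ before that time. This exception has probability at most $C_\eta\varepsilon$. Hence $|Y_t-y_a|\le C_\eta\varepsilon(1+|U_t|)$ when $R_t=a$, and similarly at $b$.

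Therefore (7) holds with $\nu=\varepsilon$ and some $K=K_\eta$ independent of the band, provided that
$$y_a=-y_b=S-2K\varepsilon . \tag{16}$$

(iii) *Choice of the band.* The map $F_\varepsilon(S_-,S_+)=(y_a,-y_b)$ is continuous on $\mathcal Q$. Indeed, $R$ depends continuously on the barriers. It almost surely crosses a threshold immediately after hitting it, so the switching times are also continuous, and dominated convergence applies.

Moreover, $F_\varepsilon$ tends uniformly to the identity as $\varepsilon\to0$. To see this, put
$$\omega_t=|U_t|+\operatorname{osc}_{[t-M\varepsilon,t]}R .$$
If $t>M\varepsilon$, $|z_t|>2w$ and $\omega_t\le w$, then $|X_t-\Xi(R_t)|\le Cw$. For fixed $t>0$, the probability of this event tends to one uniformly in the band, by (R1), (R2) and $w/\sqrt\varepsilon\to\infty$. Lemma 2 then gives the claim.

For small $\varepsilon$, the map $s\mapsto s-F_\varepsilon(s)+(S-2K\varepsilon)(1,1)$ thus sends $\mathcal Q$ into itself. Brouwer's theorem gives a band satisfying (16), and this band tends to $[r_-,r_+]$ as $\varepsilon\to0$.

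(iv) *Switching costs.* Let $N_T$ count the jumps of $m$ up to time $T$. Each jump contributes $-k$ to the sum in (12). By (11), $\limsup_T\mathbb EN_T/T\le C/w$ and
$$\Delta\langle(z^+-zm)\mathbf 1_B\rangle_T+k\,\frac{\mathbb EN_T}T=\tfrac12\rho(r_*)\Delta w^2+O(w^3)+o(1). \tag{17}$$
Between two consecutive jumps, the integral of $G_*(x_-+n)+\varepsilon^2(n')^2$ is at most
$$2\varepsilon\int_0^d\big(\sqrt{G_*(x_-+n)}+\eta\big)\,dn=k(1+\eta d/I).$$

(v) *Remaining costs.* When $n_t=m_td$, the bounds (15) give
$$G(X_t,R_t)\le\big(\Delta(z_t^+-z_tm_t)+Cw^2\big)\mathbf 1_B+C\omega_t^2,$$
and $\langle\omega^2\rangle\le C_\eta\varepsilon$.

At all other times a jump has occurred within the last $M\varepsilon$. These times have long-run frequency at most $C_\eta\varepsilon/w$, and at such times $|z_t|\le w+\omega_t$. Hence
$$G(X_t,R_t)\le G_*(x_-+n_t)+C(w+\omega_t+\omega_t^2).$$
The last term contributes at most $C_\eta\varepsilon$ to the average, because Gaussian tails give $\langle(\omega+\omega^2)\mathbf 1_{\{\omega>w\}}\rangle\le C_\eta\varepsilon$.

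Finally, $\alpha^2\le(1+\eta)(n')^2+C_\eta(\alpha-n')^2$ and $\langle\varepsilon^2(\alpha-n')^2\rangle\le C\varepsilon$. Adding these estimates and using (17) and Lemma 5, we obtain
$$V^+\le\Gamma+(1+C\eta)\tfrac12\rho(r_*)\Delta w^2+C_\eta\varepsilon .$$
Since $\rho(r_*)\to\rho_*$, the result follows from (13) on letting $c_a\to0$ and then $\eta\to0$.

If there is no tie, use the same construction with $n=0$ and $\Xi_c=\Xi$. Steps (ii) and (iii) apply without the relay, and the first bound in (15) gives $\langle G+\varepsilon^2\alpha^2\rangle\le C\varepsilon$. ∎

### 4.2 Consequences for Subsidy Design

The subsidy constructed above moves capacity back and forth between $x_-$ and $x_+$. We now show that every nearly optimal subsidy does so.

**Corollary 10.** *Suppose Assumption 1 holds and there is a tie. Fix $x_-<x_1<x_2<x_+$, and let $N_T$ count the complete crossings of $[x_1,x_2]$ by $X$. There are $c,C,e_0>0$ with the following property. If $\sqrt{c_a}\le e\le e_0$ and subsidies $v^T$ satisfy $\limsup_TJ_T(v^T)/T\le\Gamma+e$, then*
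$$\limsup_{T\to\infty}\langle\mathbf 1_{[x_1,x_2]}(X)\rangle_T\le Ce,\qquad\liminf_{T\to\infty}\frac{\mathbb EN_T}T\ge\frac c{\sqrt e}.$$
*In particular, for small $c_a$, subsidies with $J_T(v^T)=V_T+o(T)$ produce at least $c\,c_a^{-1/6}$ expected crossings per unit time.*

*Proof.* By (5), $\limsup_T\langle G(X,R)\rangle_T\le Ce$. The first claim follows from (10).

Let $m$ be the relay of $X$ that takes the value $1$ when $X\ge x_2$ and the value $0$ when $X\le x_1$. It has at most $N_T+1$ jumps. If $m=0$ and $0<z\le1$, then $X\le x_2$, and (9) gives
$$G\ge z\big(G_*(X)+P(X)-P(x_+)\big)\ge cz .$$
The case $m=1$, $-1\le z<0$ is symmetric. Hence $(z^+-zm)\mathbf 1_B\le CG$. By (11) and (12), for every small $w$,
$$cw^2\le Ce+Cw^3\Big(1+\liminf_{T\to\infty}\frac{\mathbb EN_T}T\Big).$$
Take $w$ to be a large fixed multiple of $\sqrt e$, and $e_0$ small. The last assertion follows from Theorem 6. ∎

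Let $V_T^{L_c}$ be the infimum of $J_T$ over subsidies of the form $v(t,X_t)$, with $v$ Borel and $L_c$-Lipschitz in its second argument. This class contains the class $\mathbb V$ of [1].

**Corollary 11.** *Suppose Assumption 1 holds and there is a tie with $P(x_-)=\sup P$. Then, for every fixed $L_c$,*
$$\liminf_{c_a\to0}\,\liminf_{T\to\infty}\,V_T^{L_c}/T>\Gamma=\lim_{c_a\to0}V^\pm .$$

*Proof.* Suppose not. By (5), there is a sequence of such subsidies, with $c_a\to0$ and $T\to\infty$, along which $\langle G(X,R)+\varepsilon^2\alpha^2\rangle_T\to0$.

The minimiser $\Xi(r)$ is unique for almost every $r$. By (R2), $X-\Xi(R)\to0$ in measure with respect to $T^{-1}dt\otimes\mathbb P$. The backward equation in (1) then gives $\langle|Y-y(R)|\rangle_T\to0$. Since $v=\varepsilon^2\alpha-Y$,
$$\langle|v(\cdot,X)+y(R)|\rangle_T\to0 .$$

For $r<r_*$, the minimiser has price at least $P(x_-)=\sup P$, so it equals $x_-$. The Lipschitz bound therefore yields
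$$\langle|v(\cdot,x_-)+y(R)|\,\mathbf 1_{\{R<r_*\}}\rangle_T\to0 .$$
However, $v(t,x_-)$ is deterministic and the law of $R_t$ tends to $\rho$. By Lemma 2, $\inf_{u\in\mathbb R}\int_{r_-}^{r_*}|u+y|\rho\,dr>0$, which is a contradiction. ∎

**Example 1 (Marginal price model).** Write $s=x-D$ and $s_0=27500/270$. The first price function used in [1], with exponent one, is
$$P(x)=300\quad\text{for }s\le s_0,\qquad P(x)=30+27500/s\quad\text{for }s>s_0 .$$
We keep the values $D=1500$, $\lambda=1/2$ and $S=500$ from that paper. We take $\delta=0.1$, $c_p=235$, $c_I=50$ and any $\sigma^0\ne0$. Then $\bar c=240$ and $\bar c\pm\delta S\in\{190,290\}$, so Assumption 1 holds.

Put $x_-=1560$. Direct expansion gives
$$\ell(x,r)-\ell(x_-,r)=\tfrac12(s-60)^2-(r-D-s)\big(300-P(x)\big).$$
Hence $x_-$ is the unique minimiser for $r<r_*$, where
$$r_*=D+\min_{s>s_0}h(s),\qquad h(s)=s+\frac{s(s-60)^2}{540\,(s-s_0)} .$$
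For $r\ge r_*$ and $s>s_0$, we have $\partial_{xx}\ell=1+55000(r-D)/s^3>0$. There is therefore exactly one further minimiser $x_+$ at $r_*$, and a unique minimiser for each $r>r_*$. All these minimisers are non-degenerate.

Since $h(120)<165$, while $h>175$ on $(s_0,106]$, we get $x_+>1606$ and $P(x_+)<290$. Numerically, $x_+\approx1617$.

It remains to locate $r_*$. If $r_*\le r_-$, then $S=y(r_-)\le Q(x_+)/\delta<S$. If $r_*\ge r_+$, then $-S=y(r_+)=Q(x_-)/\delta>0$. Both are impossible. So $r_*$ is a tie, Assumption 8 holds, and $P(x_-)=\sup P$. Theorem 9 and both corollaries apply at every non-zero noise level.

**Remark 1.** (i) Our asymptotic statements take $T\to\infty$ before $c_a\to0$, with the noise level fixed. The lower bound (5) holds for each finite $T\ge1$. Seasonal demand and prices are not covered.

(ii) The solar calibration of [1] does not satisfy Assumption 1, because its price floor of $30$ exceeds every admissible break-even price. We make no claim that cycles are optimal for that calibration.
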